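# Faster Maximization of Non-Linear Concave Functions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a concave function on a convex set $\mathcal P\subseteq\mathbb R^d$, with $d$ fixed. Suppose that $F$ is given by an algorithm that computes with polynomials of bounded degree in its input point $x$, branches on their signs, and returns either $F(x)$ or a concave polynomial separating $x$ from $\mathcal P$. Toledo showed that if this algorithm takes $T$ steps, then $F$ can be maximized with $O(T^{2^d})$ operations on real numbers. Under the same assumptions we obtain $O(T^{f_{d+2}})$, where $f_n$ is the $n$th Fibonacci number. When a parallel evaluator is available, the exponent of the search overhead likewise falls from $2^d-1$ to $f_{d+2}-1$.

If in addition every value is returned as a concave polynomial that bounds $F$ from above, we obtain an exponent that is polynomial in $d$ for each fixed degree. Both bounds extend to approximate evaluators in every fixed dimension, provided that $\mathcal P$ is compact, $F$ is a minimum of concave polynomials, and the evaluator returns one of them.

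## 1 Introduction

Let $\mathcal P\subseteq\mathbb R^d$ be convex and let $F:\mathcal P\to\mathbb R$ be concave. We have access to $F$ through an *evaluator* $\mathcal A$. At a point $x\in\mathcal P$ it returns $F(x)$. At any other point it returns a *separation polynomial*, that is, a concave polynomial which is negative at $x$ and non-negative on $\mathcal P$. The variables of $\mathcal A$ that depend on $x$ are polynomials in $x$ of degree at most $\delta$, and $x$ affects the control flow only through their signs. Both $d$ and $\delta$ are constants. The task is to maximize $F$ exactly, with a number of operations that does not depend on the sizes of the coefficients.

Suppose that $\mathcal A$ runs in time $T_0$, and that an equivalent parallel algorithm makes its comparisons in $T_p$ rounds of at most $P$ each. For $d=1$, Megiddo's parametric search [13] solves the problem with $O(T_p\log P)$ evaluations. When all the polynomials are linear, Cohen and Megiddo [7] and Norton, Plotkin and Tardos [16] extended the method to any fixed dimension, with an exponent linear in $d$. See [3] for refinements and [2] for a survey. For non-linear polynomials, Toledo [17, Theorem 3] proved the bound
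$$O\big(T_0\,(T_p\log P)^{2^d-1}\big).$$
We know of no smaller exponent for this problem when $d\ge2$. Toledo asked whether the dependence on $d$ can be improved. He also asked whether his one-dimensional theorem on approximate evaluators has an analogue in higher dimensions. We answer both questions affirmatively.

Our first result needs only Toledo's hypotheses. It replaces the exponent $2^d-1$ by $f_{d+2}-1=\Theta(1.618\ldots^d)$, where $f_0=0$, $f_1=1$ and $f_{i+2}=f_{i+1}+f_i$.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
| exponent in [17] | 1 | 3 | 7 | 15 | 31 | 63 | 1023 |
| exponent in Theorem 1 | 1 | 2 | 4 | 7 | 12 | 20 | 143 |

As in [14, 17], the algorithm for dimension $j+1$ simulates the algorithm for dimension $j$ with one coordinate left symbolic. In [17] every comparison of the simulated algorithm, including those inside its recursive calls, is paid for by solving a $j$-dimensional problem. This squares the cost at each level. We treat the recursive calls differently. As the symbolic coordinate varies, a call on an $i$-dimensional flat becomes a one-parameter family of *parallel* flats, which is a curve in the quotient space. We show that the whole curve can be processed by solving only $i$-dimensional problems, even though $F$ need not be concave along it. We follow a bounded number of computation paths at once, and when there are too many, a cut at a centerpoint removes some of them.

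Following several paths is an idea used by Toledo, who keeps two, and by Fernández-Baca [10] in one dimension. Centerpoint cuts are a standard tool of convex optimization [4].

Our second result assumes more: the polynomial that the evaluator returns as a value must be concave, and must be at least $F$ throughout $\mathcal P$. This holds when $F$ is a minimum of concave polynomials and the evaluator returns a minimizing one, as in the exact graph applications of [17]. We then obtain the exponent $d\rho-\binom d2$, where $\rho+1\le\binom{d+\delta}{\delta}$ is the dimension of a space that contains the affine functions and all returned polynomials. For fixed $\delta$ this exponent is polynomial in $d$. The proof combines linearization (see [1]) with the recursion on hyperplanes of [7, 16]. Linearization alone does not suffice, because the evaluator need not be correct at points of the linearized space that do not come from $\mathbb R^d$.

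Our third result is that both algorithms work with an $\alpha$-approximate evaluator, and lose only the factor $\alpha$. Here we assume that $\mathcal P$ is compact, that $F$ is a minimum of concave polynomials, and that the evaluator returns one of them. The case of an interval is [17, Theorem 4].

We use the arithmetic model of [17], in which real arithmetic and the solution of polynomial systems of constant size take constant time. We count operations and make no claim about bit lengths. Throughout, "bounded" means bounded by a function of $d$ and $\delta$. The constants hidden in our estimates are such functions, and they are very large.

## 2 Evaluators and Cuts

We need the following standard facts [5, 9].

- A semialgebraic set of bounded complexity has a bounded number of connected components. These components, sample points, and quantifier elimination can be computed in constant time.
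- If a first-order condition over the reals has a solution for given values of its parameters, then a fixed semialgebraic function of the parameters selects one.
- For a non-empty semialgebraic set $V$, we have $\dim(\overline V\setminus V)<\dim V$.

An evaluator unfolds into a ternary decision tree. Each internal node tests the sign of a polynomial of degree at most $\delta$. Each leaf holds either a separation polynomial or a *value polynomial*, which equals $F$ at all points reaching that leaf. We only ever visit nodes that some point reaches.

**Lemma 1** *An evaluator that makes $T_p$ rounds of at most $P\ge2$ comparisons, in Valiant's model [18], yields such a tree of depth $O(T_p\log P)$.*

**Proof:** With one coordinate per monomial, the comparisons of a round ask for the position of a point relative to at most $P$ hyperplanes in a space of bounded dimension. Megiddo's multidimensional search [15] settles a constant fraction of them in linear time, using a bounded number of auxiliary hyperplane tests. Each auxiliary test is again the sign of a polynomial of degree at most $\delta$. After $O(\log P)$ repetitions the round is complete. ■

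Fix such a tree $\mathcal T$, of depth at most $\tau\ge2$. It is never built explicitly. A *move* passes from a visited node to a child and computes the polynomial there. Let $W$ bound the time for a move. By replaying the path, we can take $W$ proportional to the total work of the parallel evaluator. If a parallel step is simulated in time $O(P)$ and copying a state is not charged, as in [17], then $W=O(P)$. We may also take $\mathcal T$ to be the tree of $\mathcal A$ itself, with $\tau,W=O(T_0)$.

A *basic operation* is a move, a constant-time computation, or one run of $\mathcal A$ with constant overhead per step. It takes time $O(T_0+W)$.

### 2.1 Which Points Can Be Discarded?

**Definition** A *bound* is a pair $(D,z)$, where $z\in\mathbb R^d$ and $D$ is one of $\emptyset$, $(-\infty,t)$, $(-\infty,t]$, $\mathbb R$. It is *justified* if

1. every element of $D$ is at most some value of $F$, and
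2. if $D$ has a largest element $t$, then $z\in\mathcal P$ and $t\le F(z)$.

The *join* of a family of bounds $(D_\lambda,z_\lambda)$ has $D=\bigcup D_\lambda$. If $D$ has a largest element, we choose a $D_\lambda$ containing it and put $z=z_\lambda$. Otherwise $z$ is arbitrary. A join of justified bounds is justified. The join of a semialgebraic family can be chosen as a semialgebraic function of the parameters of the family.

A justified bound with $F(\mathcal P)\subseteq D$ solves our problem. If $D=\emptyset$ then $\mathcal P$ is empty, and if $D=\mathbb R$ then $F$ is unbounded. If $D=(-\infty,t]$ then $z$ is a maximizer and $F(z)=t$. If $D=(-\infty,t)$ then the supremum is $t$ and is not attained.

**Definition** A *cut* consists of a bound $(D,z)$ and a set
$$S=\{x\in\mathbb R^d: G(x-c)>_{\rm lex}0\},$$
where $c\in\mathbb R^d$, $G$ is any $d\times d$ matrix, and $>_{\rm lex}$ is the lexicographic order. The cut is *sound* if the bound is justified and $F(x)\in D$ for all $x\in\mathcal P\setminus S$. It *excludes* a set if that set is disjoint from $S$.

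The set $S$ is convex, and a cut is described by a bounded number of reals. For invertible $G$ these sets are the semispaces of Hammer [12]. We use them in place of halfspaces so that no general position assumption is needed.

For $v\in\mathbb R^{d-j}$, write $L_j(v)=\{v\}\times\mathbb R^j$. Our goal is a sound cut that excludes $L_d=\mathbb R^d$.

**Lemma 2** *Consider a semialgebraic family of sound cuts whose sets have no common point in $L_j(v)$. Then some sound cut excludes $L_j(v)$, and it can be chosen as a semialgebraic function of $v$ and the parameters of the family.*

**Proof:** Let $K$ be the intersection of the sets, and let $K'$ be its projection to $\mathbb R^{d-j}$. Then $K'$ is convex and $v\notin K'$. Choose a hyperplane through $v$ with $K'$ in one of its closed sides. Repeat inside this hyperplane, with the part of $K'$ that lies in it, until only $v$ remains. The successive normals, padded with zeros, are the rows of a matrix $G$ for which $S=\{x:G(x-(v,0))>_{\rm lex}0\}$ contains $K$ and misses $L_j(v)$.

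Attach the join of all the bounds. A point of $\mathcal P\setminus S$ lies outside the set of some cut in the family, so the new cut is sound. The conditions $K\subseteq S$ and $S\cap L_j(v)=\emptyset$ are first-order, which gives the last assertion. ■

### 2.2 Excluding a Single Point

Our procedures will be run on symbolic inputs, so we must keep the algebraic degrees of their variables bounded. The next definition is designed for this purpose.

**Definition** A *program* stores a bounded number of real tuples of bounded length, nodes of $\mathcal T$, and integer counters. It has four kinds of steps:

1. make a move in $\mathcal T$ and read the coefficients at the new node;
2. apply a semialgebraic function to stored tuples;
3. branch on a semialgebraic predicate of stored tuples;
4. make a *query of order $i$*, which submits some $v\in\mathbb R^{d-i}$ and receives a sound cut excluding $L_i(v)$.

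The functions and predicates are total, and come from a finite list that does not depend on the instance. Real data affect the control flow only through steps of kind 3. The input and the coefficients read from $\mathcal T$ have *height* zero. The result of a step of kind 2 or 4 has height one more than the largest height of its arguments. All heights are required to be bounded.

A program must be correct for *every* legal answer to its queries. This will let us answer the same query in one way during a real execution, and in another way during a simulation.

**Definition** A query of order $i$ has *weight* $\tau^{f_i}$, and any other step has weight 1. The weight of a program is the largest total weight of an execution. A *$j$-separator* is a program that, given $v\in\mathbb R^{d-j}$, returns a sound cut excluding $L_j(v)$ and makes only queries of order less than $j$.

The weights are an accounting device. They are converted into running times in Section 4.

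**Lemma 3** *There is a 0-separator of weight $O(\tau)$. Moreover, a query of order 0 can be answered with $O(1)$ basic operations.*

**Proof:** Let $c$ be the input. We construct flats $\mathbb R^d=H_0\supset H_1\supset\dots\supset H_d=\{c\}$. Given $H_i$ with $i<d$, choose a basis $e_1,\dots,e_{d-i}$ of its direction space and put
$$b(\varepsilon)=c+\sum_{l=1}^{d-i}\varepsilon^{(\delta+1)^{l-1}}e_l .$$
This substitution sends distinct monomials of degree at most $\delta$ in the coordinates of $H_i$ to distinct powers of $\varepsilon$. So for a tested polynomial $q$, the polynomial $q(b(\varepsilon))$ is zero only if $q$ vanishes on $H_i$.

Descend $\mathcal T$, using at each node the sign of $q(b(\varepsilon))$ for small $\varepsilon>0$. Let $\varepsilon_0$ be the minimum of 1 and all positive roots of the non-zero polynomials $q(b(\varepsilon))$ on the path. Put $B=\{b(\varepsilon):0<\varepsilon<\varepsilon_0\}$. Every point of $B$ follows this path, and so does a neighborhood of that point in $H_i$.

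If the leaf holds a separation polynomial $s$, put $K_i=\{x\in H_i:s(x)\ge0\}$ and $D_i=\emptyset$.

If it holds a value polynomial $p$, then $F=p$ near each $b\in B$ within $H_i$. Concavity gives
$$F(x)\le p(b)+\nabla p(b)\cdot(x-b)\qquad(x\in\mathcal P\cap H_i,\ b\in B).$$
In this case put
$$K_i=\{x\in H_i:\nabla p(b)\cdot(x-b)>0\text{ for all }b\in B\},$$
and let $(D_i,z_i)$ be the join of the justified bounds $((-\infty,p(b)],b)$ over $b\in B$.

In both cases $K_i$ is convex and disjoint from $B$, and $F(x)\in D_i$ for all $x\in(\mathcal P\cap H_i)\setminus K_i$. Since $c\in\overline B$, the point $c$ is not interior to $K_i$ in $H_i$. Hence there is a non-zero vector $g_i$ parallel to $H_i$ with $g_i\cdot(x-c)\ge0$ on $K_i$. Let $H_{i+1}=\{x\in H_i:g_i\cdot(x-c)=0\}$.

Finally evaluate at $c$. Let $(D_d,z_d)=((-\infty,F(c)],c)$ if $c\in\mathcal P$, and let $D_d=\emptyset$ otherwise. Return the cut with center $c$, rows $g_0,\dots,g_{d-1}$, and the join of the $d+1$ bounds. It excludes $c$. If $x\in\mathcal P\setminus S$ and $x\ne c$, then the first non-zero number $g_i\cdot(x-c)$ is negative. Thus $x\in H_i\setminus K_i$ and $F(x)\in D_i$. The cut is therefore sound.

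Each candidate for $\varepsilon_0$ is computed from $c$, the basis and one tested polynomial, and the smallest is retained by branching. So each of the $d$ stages adds only a bounded amount to the heights. There are $d+1$ descents, of total weight $O(\tau)$. Making them in the tree of $\mathcal A$ proves the second assertion. ■

## 3 Extending the Search to Curves

Let $0\le j<d$, and let $\gamma(\theta,u)\in\mathbb R^{d-j}$ be a fixed semialgebraic function of a tuple $\theta$ and a real number $u$. We regard it as a curve with parameter $u$, and write $\gamma(u)$ when $\theta$ is understood. It need not be continuous.

**Definition** A *$j$-sweep* for $\gamma$ is a program with input $\theta$ whose queries have order at most $j$. It returns a tuple $\eta$ and a semialgebraic function $\psi$ from a fixed finite list. For every $u\in\mathbb R$, the value $\psi(\eta,u)$ must be a sound cut excluding $L_j(\gamma(u))$.

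Ordinary parametric search keeps a single interval of parameters, since a convex set meets a line in an interval. This fails for curves. The next lemma shows that a bounded number of intervals is enough.

**Lemma 4** *There is a constant $N$, depending only on the function $\gamma$ and on $d$, with the following property. Given a partition of $\mathbb R$ into $n>N$ non-empty intervals, one can choose a query of order $j$ such that any answer excludes $L_j(\gamma(u))$ for all $u$ in some two consecutive intervals.*

**Proof:** For a cut with set $S$, let $J(S)$ be the set of $u$ for which $S$ misses $L_j(\gamma(u))$. It is defined by a fixed first-order formula. Hence it is a union of at most $\kappa$ intervals, where $\kappa$ depends neither on $\theta$ nor on $S$. Put $N=3\kappa(d+1)$.

Pick a point $u_l$ in each of the $n$ intervals. Consider the sets $I\subseteq\{1,\dots,n\}$ with $|I|>dn/(d+1)$. Any $d+1$ of them have a common element. By Helly's theorem, some point $c\in\mathbb R^{d-j}$ lies in all the hulls $\operatorname{conv}\{\gamma(u_l):l\in I\}$. Query this centerpoint, and let $S$ be the set of the answer.

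The projection of $S$ to $\mathbb R^{d-j}$ is convex and does not contain $c$. It therefore contains $\gamma(u_l)$ for at most $dn/(d+1)$ indices $l$. So at least $n/(d+1)>3\kappa$ of the points $u_l$ lie in $J(S)$, and one interval of $J(S)$ contains four consecutive ones. That interval contains the middle two intervals of the partition entirely. ■

**Lemma 5** *Let $j<d$. Suppose that there is a $j$-separator $\Pi$ of weight $O(\tau^{f_{j+1}})$, and that for each $i<j$ every curve has an $i$-sweep of weight $O(\tau^{f_{i+2}})$. Then every curve has a $j$-sweep of weight $O(\tau^{f_{j+2}})$.*

**Proof:** We maintain a partition of $\mathbb R$ into at most $N$ non-empty intervals, called *cells*. Single points are allowed. There are two kinds of cells.

- A *finished* cell carries a semialgebraic function that gives, for each $u$ in the cell, a sound cut excluding $L_j(\gamma(u))$.
- An *active* cell carries a symbolic state of $\Pi$. Each tuple of $\Pi$ is represented as $\varphi(\eta,u)$, where $\varphi$ is a semialgebraic function and $\eta$ is a tuple stored by the sweep. Substituting any $u$ from the cell gives a state in a legal execution of $\Pi$ on input $\gamma(u)$.

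Initially $\mathbb R$ is one active cell. To *advance* an active cell, we perform its next step as follows.

1. A move in $\mathcal T$ is made as usual. The coefficients read do not depend on $u$.
2. A function is applied by composing it with the representations of its arguments.
3. For a branch, the set of $u$ that satisfy the predicate has a bounded number of boundary points. We split the cell at those points. Each part receives a copy of the state and the appropriate outcome.
4. For a query of order $i<j$ at $\varphi(\eta,u)$, we run an $i$-sweep for the curve $\varphi$ on input $\eta$. Its output is a legal answer for every $u$, and we use it as the representation of the answer.

When $\Pi$ halts in a cell, the cell becomes finished and carries the output of $\Pi$.

A split may leave more than $N$ cells. As long as this is so, we make the query of Lemma 4 and find two consecutive cells as in that lemma. We replace them, whatever their kinds, by one finished cell that carries the answer as a constant function. Each split causes a bounded number of these mergers. When no active cell remains, we return the function defined piecewise by the at most $N$ cells. The invariant shows that it is correct.

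*The sweep is a program.* We claim that the tuples of $\Pi$ of height $h$ are represented by functions $\varphi$ from a finite list, with tuples $\eta$ of bounded length and bounded height. This is clear for $h=0$. A tuple of height $h+1$ arises from a bounded number of lower tuples, by one of finitely many compositions or one of finitely many sweeps. The claim follows by induction on $h$, and $h$ is bounded because $\Pi$ is a program.

Every finite endpoint of a cell is a boundary point from a single branch. It is computed from the tuples $\eta$ of that branch, without using earlier endpoints of the partition, and mergers create no new endpoints. So the endpoints have bounded height. The same then holds for the points $u_l$, the centerpoints, the answers to the merging queries, and the output. The storage is that of a bounded number of states of $\Pi$ and one lower sweep, together with one counter per cell, described next.

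*The order of advancing.* Let $X$ be the weight of $\Pi$. Each active cell has a clock, equal to the total weight of the steps of $\Pi$ in its history. The parts of a split cell inherit its history. If the clock reads $t$ and the next step has weight $\omega$, we call $(t,t+\omega)$ the *span* of that step. All spans lie in $[0,X]$. We always advance a cell whose pending span ends first. The right endpoints of the executed spans then form a non-decreasing sequence.

Fix a number $t$ that is not an endpoint of any span. Consider the moment just before we first execute a span ending after $t$. A span that becomes pending later starts after $t$. So every executed span containing $t$ is pending at that moment, and there are at most $N$ such spans. Integrating over $t$, we see that the simulated steps have total weight at most $NX$.

*The weight of the sweep.* Simulating a step of kind 1, 2 or 3 takes a bounded number of ordinary steps and queries of order $j$. Their weight is $O(\tau^{f_j})$. A simulated query of order $i<j$ has weight $\tau^{f_i}$, and it is replaced by a sweep of weight
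$$O(\tau^{f_{i+2}})=O(\tau^{f_i}\,\tau^{f_{i+1}})=O(\tau^{f_i}\,\tau^{f_j}).$$
In all cases the simulation multiplies the weight of a step by $O(\tau^{f_j})$. The total is $O(\tau^{f_j}NX)=O(\tau^{f_{j+2}})$. ■

## 4 Higher Dimensions

We now construct, by induction on $j$, a $j$-separator of weight $O(\tau^{f_{j+1}})$ for each $j\le d$, and $j$-sweeps of weight $O(\tau^{f_{j+2}})$ for each $j<d$.

Lemma 3 gives the 0-separator. Given the $j$-separator and the lower sweeps, Lemma 5 gives the $j$-sweeps. The $(j+1)$-separator, on input $v$, runs the $j$-sweep for the line $\gamma(v,u)=(v,u)$. Since
$$L_{j+1}(v)=\bigcup_{u\in\mathbb R}L_j((v,u)),$$
the sets of the resulting cuts have no common point in $L_{j+1}(v)$. By Lemma 2, one more step produces a sound cut excluding $L_{j+1}(v)$. This program makes queries of order at most $j$ and has weight $O(\tau^{f_{j+2}})$, which completes the induction.

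The maximization algorithm runs the $d$-separator. It answers a query of order $i\ge1$ by running the $i$-separator, and a query of order 0 by Lemma 3. The final cut excludes $\mathbb R^d$, so its bound is justified and satisfies $F(\mathcal P)\subseteq D$.

**Running time analysis.** Let $C_j$ be the number of basic operations needed to answer a query of order $j$. We show that $C_j=O(\tau^{f_{j+2}-1})$. For $j=0$ this is Lemma 3.

Let $j\ge1$. By induction, a query of order $i<j$ costs
$$O(\tau^{f_{i+2}-1-f_i})=O(\tau^{f_{i+1}-1})=O(\tau^{f_j-1})$$
basic operations per unit of weight. Any other step costs $O(1)$ per unit of weight. The $j$-separator has weight $O(\tau^{f_{j+1}})$, and therefore
$$C_j=O(\tau^{f_{j+1}+f_j-1})=O(\tau^{f_{j+2}-1}).$$
Together with Lemma 1, this proves our main result.

**Theorem 1** *Fix $d$ and $\delta$. Let $F$ be a concave function on a convex set $\mathcal P\subseteq\mathbb R^d$, with an evaluator of degree $\delta$ that runs in time $T_0$. Suppose that an equivalent parallel evaluator makes $T_p$ rounds of at most $P\ge2$ comparisons, and let $W$ bound the cost of a move in its simulation. Then a deterministic algorithm running in time*
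$$O\big((T_0+W)\,(T_p\log P)^{f_{d+2}-1}\big)$$
*reports that $\mathcal P$ is empty, or reports that $F$ is unbounded, or computes $\sup_{\mathcal P}F$ together with a maximizer if one exists. Using only the sequential evaluator, the time is $O(T_0^{f_{d+2}})$.*

The cost of simulating the parallel evaluator also arises in [17], where it is dropped from the final bound. With that convention, or whenever $W=O(T_0)$, our bound is $O(T_0(T_p\log P)^{f_{d+2}-1})$.

## 5 A Polynomial Exponent for Concave Pieces

**Definition** An evaluator has *concave pieces* if each of its value polynomials is concave on $\mathbb R^d$ and is at least $F$ everywhere on $\mathcal P$.

In this section we assume that $\mathcal A$ and $\mathcal T$ have concave pieces. The comparison polynomials remain arbitrary.

Let $U$ be a known linear space of polynomials of degree at most $\delta$ that contains the affine functions and all value and separation polynomials. Write $\dim U=\rho+1$, and choose a basis $1,x_1,\dots,x_d,u_{d+1},\dots,u_\rho$. Define
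$$\Phi(x)=(x_1,\dots,x_d,u_{d+1}(x),\dots,u_\rho(x)),\qquad Y=\operatorname{conv}\Phi(\mathbb R^d)\subseteq\mathbb R^\rho .$$
By Carathéodory's theorem, $Y$ is semialgebraic of bounded complexity. Let $\pi$ be the projection onto the first $d$ coordinates. Each $p\in U$ equals $\hat p\circ\Phi$ for an affine function $\hat p$ on $\mathbb R^\rho$. If $p$ is concave, Jensen's inequality gives
$$\hat p(y)\le p(\pi y)\qquad\text{for all }y\in Y.\tag{1}$$

The algorithm keeps one justified bound $(D,z)$. Initially $D=\emptyset$, and the bound changes only by joins. A halfspace of $\mathbb R^\rho$ is *valid* if it contains $\Phi(x)$ for every $x\in\mathcal P$ with $F(x)\notin D$. Halfspaces may be open or closed, and we count $\emptyset$ and $\mathbb R^\rho$ among them. Since $D$ only grows, a valid halfspace stays valid. Once we have valid halfspaces with no common point in $Y$, we know that $F(\mathcal P)\subseteq D$.

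**Lemma 6** *Let $C\subseteq Y$ be a non-empty semialgebraic set of bounded complexity, and suppose that all points of $\pi C$ reach the same known leaf. In constant time we can update the bound and find a valid halfspace disjoint from $C$.*

**Proof:** If the leaf holds a separation polynomial $s$, take $\{\hat s\ge0\}$. It is valid, and (1) gives $\hat s(y)\le s(\pi y)<0$ on $C$.

If it holds a value polynomial $p$, join the current bound with the bounds $((-\infty,p(x)],x)$ for $x\in\pi C$. Take the halfspace $\{y:\hat p(y)\notin D\}$, with the present value of $D$. It is valid because $p\ge F$ on $\mathcal P$. It misses $C$ because $\hat p(y)\le p(\pi y)\in D$ there. ■

So in $\mathbb R^\rho$ a leaf is disposed of by a single linear inequality, however curved its region is. To keep the number of inequalities bounded, we use the linear case of cylindrical decomposition.

**Lemma 7** *A finite set $\mathcal H$ of hyperplanes in $\mathbb R^a$ can be extended to a finite set $\mathcal H'$ with the following property. Each point on no member of $\mathcal H'$ lies in an intersection of at most $2a$ open halfspaces, bounded by members of $\mathcal H'$, that meets no member of $\mathcal H$. The size of $\mathcal H'$ and the time to find it are bounded in terms of $a$ and $|\mathcal H|$.*

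**Proof:** We use induction on $a$, the case $a=0$ being trivial. Write the non-vertical members as graphs $y_a=\ell(y')$ over $\mathbb R^{a-1}$. Apply the induction hypothesis to the projections of the vertical members and to the hyperplanes $\ell=\ell'$ for all pairs of non-parallel graphs. Add to $\mathcal H$ the vertical hyperplanes over the resulting set. Over the region supplied by the induction, the graphs are totally ordered. Bound the point by the nearest graph above it and the nearest below it, where these exist. ■

Put $e_a=\sum_{i=1}^a\min(i,d)$, with $e_0=e_{-1}=0$.

**Lemma 8** *Let $A\subseteq\mathbb R^\rho$ be a flat of dimension $a$. Let $X\subseteq Y\cap A$ be semialgebraic of bounded complexity, with $\dim\pi X\le k$, where $0\le k\le d$. With $O(\tau^{k+e_{a-1}})$ basic operations we can find a bounded number of valid halfspaces that have no common point in $X$. The constants may depend on the complexity of $X$.*

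**Proof:** We use induction on $a$, and for fixed $a$ on $k$. If $k=0$ or $a=0$, then $\pi X$ has a bounded number of points. We run $\mathcal A$ at each of them and apply Lemma 6 to the part of $X$ above it. From now on let $a,k\ge1$, and put $Y_A=Y\cap A$.

*Hyperplane sections.* For a hyperplane $H$ of $A$, apply the induction hypothesis to $Y\cap H$. Its projection has dimension at most $\min(a-1,d)$, so the cost is $O(\tau^{e_{a-1}})$. We obtain an intersection $K_H$ of at most $\beta$ valid halfspaces that misses $Y\cap H$. The number $\beta$ does not depend on $H$, because all these sections have the same description up to coefficients. The convex set $K_H\cap Y_A$ misses $H$, and so lies strictly on one side of it.

*Compression.* Put $R=\max(2a\beta,a+1)$. Let $K$ be an intersection of $r$ valid halfspaces. We show how to find an intersection $K'$ of at most $R$ valid halfspaces such that
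$$K'\cap Y_A\subseteq K.\tag{2}$$
The cost is $O(\tau^{e_{a-1}})$, with a constant that depends on $r$. It is essential that $R$ does not depend on $r$.

Let $\mathcal H$ consist of the hyperplanes of $A$ cut out by the boundaries of the $r$ halfspaces. A halfspace that does not cut out a hyperplane either contains $A$ or misses it. Extend $\mathcal H$ to $\mathcal H'$ by Lemma 7, and compute $K_H$ for every $H\in\mathcal H'$. Consider the set
$$Y_A\cap K\cap\bigcap_{H\in\mathcal H'}K_H .$$

If it is empty, Helly's theorem in $A$ gives at most $a+1$ of the halfspaces involved that have no common point in $Y_A$. We let them define $K'$.

Otherwise choose a point $y_0$ in this set. It lies on no member of $\mathcal H'$. Let $\sigma\ni y_0$ be the region given by Lemma 7. Since $y_0\in K$ and the convex set $\sigma$ meets no member of $\mathcal H$, we have $\sigma\subseteq K$. Let $K'$ be the intersection of the sets $K_H$ over the at most $2a$ hyperplanes that bound $\sigma$. Each set $K_H\cap Y_A$ contains $y_0$, so it lies on the same side of $H$ as $y_0$. Thus $K'\cap Y_A\subseteq\sigma$, which proves (2).

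*Simulation.* We descend $\mathcal T$ in $\tau$ rounds. We maintain an intersection $K$ of at most $R$ valid halfspaces. For each connected component $C$ of $X\cap K$, we also maintain a node that is reached by all points of $\pi C$. After $i$ rounds this node has depth $i$ or is a leaf. The number of components is bounded in terms of $R$ and the complexity of $X$. Initially $K=\mathbb R^\rho$ and all the nodes are the root.

Let $V=\pi X$. Suppose that the node of a component $C$ tests the polynomial $q$. Let $V_q$ be the set of points of $V$ at which the sign of $q|_V$ is not locally constant. With $V'=V\cap\{q\ne0\}$ we have $V_q\subseteq\overline{V'}\setminus V'$, and hence $\dim V_q<k$. The induction hypothesis, applied to $X\cap\pi^{-1}(V_q)$, gives an intersection $K_C$ of a bounded number of valid halfspaces that misses this set.

Do this for every component whose node is not a leaf, and compress $K\cap\bigcap_CK_C$ to $K'$. By (2), each component $C'$ of $X\cap K'$ lies in a component $C$ of $X\cap K$. If the node of $C$ is a leaf, $C'$ inherits it. Otherwise $\pi C'$ is a connected subset of $V\setminus V_q$, so $q$ has constant sign on it. We give $C'$ the corresponding child. Replacing $K$ by $K'$ restores the invariant.

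After $\tau$ rounds all the nodes are leaves. We apply Lemma 6 to each component, and return the resulting halfspaces together with those of $K$.

Each round makes one compression and a bounded number of calls with $k-1$ in place of $k$. The total cost is
$$O\big(\tau\,(\tau^{e_{a-1}}+\tau^{k-1+e_{a-1}})\big)=O(\tau^{k+e_{a-1}}).\qquad■$$

We apply Lemma 8 with $A=\mathbb R^\rho$, $X=Y$ and $k=d$. Since $\rho\ge d$, the exponent is $d+e_{\rho-1}=e_\rho=d\rho-\binom d2$. This gives our second result.

**Theorem 2** *In the setting of Theorem 1, suppose also that the evaluators have concave pieces. Suppose that their value and separation polynomials, together with the affine functions, lie in a known space of dimension $\rho+1$. Then the same problem can be solved in time*
$$O\big((T_0+W)\,(T_p\log P)^{\,d\rho-\binom d2}\big).$$
*One can always take $\rho=\binom{d+\delta}{\delta}-1$, so for fixed $\delta$ the exponent is $O(d^{\delta+1})$.*

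The degree of the comparisons does not enter the exponent. If the returned polynomials are linear, the exponent is $d(d+1)/2$. If they are quadratic, it is at most $d(d+1)^2/2$. For small $d$ the bound of Theorem 1 is usually the better one.

## 6 Approximate Maximization in Any Fixed Dimension

Both algorithms use the value polynomials only to discard points and to justify bounds. An approximate evaluator can serve both purposes. The same principle underlies the use of approximation algorithms in the ellipsoid method [11], as well as Toledo's result for an interval.

**Theorem 3** *Let $\mathcal P\subseteq\mathbb R^d$ be compact and convex, let $F:\mathcal P\to\mathbb R$ be the minimum of a family of concave polynomials of degree at most $\delta$, and let $\alpha\ge1$. Suppose that the evaluators are as in Theorem 1, except that at $x\in\mathcal P$ they return a member $p$ of the family with $p(x)\le\alpha F(x)$. Then, within the time bound of either Theorem 1 or Theorem 2, we can report that $\mathcal P$ is empty or find $z\in\mathcal P$ and a number $t$ such that*
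$$\max_{\mathcal P}F\;\le\;t\;\le\;\alpha F(z)\;\le\;\alpha\max_{\mathcal P}F .$$

**Proof:** We change two definitions. Call a bound justified if $D=\emptyset$, or if $D=(-\infty,t]$ with $z\in\mathcal P$ and $t\le\alpha F(z)$.

To join a family of such bounds, ignore the empty ones. If none remain, the join is empty. Otherwise put $t=\sup t_\lambda$, choose $z$ so that $(z,t)$ lies in the closure of $\{(z_\lambda,t_\lambda)\}$, and take $((-\infty,t],z)$. The function $F$ is upper semicontinuous and $\mathcal P$ is compact. Hence $t$ is finite, such a point $z$ exists in $\mathcal P$, and $t\le\alpha F(z)$. So the join is justified, contains every $D_\lambda$, and can be chosen semialgebraically. These are the only properties of joins that we used.

Lemma 3 is replaced by a single evaluation at $c$. If it returns a separation polynomial $s$, take $S=\{x:\nabla s(c)\cdot(x-c)>0\}$ and $D=\emptyset$. Outside $S$ we have $s(x)\le s(c)<0$, so this cut is sound. If it returns a member $p$ of the family, take $S=\{x:\nabla p(c)\cdot(x-c)>0\}$ with the bound $((-\infty,p(c)],c)$. On $\mathcal P\setminus S$ we have $F(x)\le p(x)\le p(c)$, so this cut is sound too. Both cuts exclude $c$.

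The bounds introduced in Lemma 6 are justified in the new sense, and the rest of that proof uses only that $p$ is concave and $p\ge F$. No other argument refers to the contents of a leaf. Both algorithms therefore end with a justified bound satisfying $F(\mathcal P)\subseteq D$, which is the assertion. ■

## 7 Applications

We return to the parametric graph problems of [17]. Let a graph have $n$ vertices and $m$ edges, and give each edge $e$ a weight $w_e(x)$ that is a concave polynomial of bounded degree on $\mathbb R^d$. For a family $\mathcal S$ of edge sets, put
$$F(x)=\min_{Q\in\mathcal S}\sum_{e\in Q}w_e(x).$$
An evaluator that finds an optimal set $Q$ can return its weight as a polynomial, and then it has concave pieces. Thus Theorems 1 and 2 both apply to minimum spanning trees, shortest paths and minimum cuts. For shortest paths the separation polynomial is the weight of a negative cycle. For minimum cuts it is a negative capacity.

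**Some examples.** For spanning trees, the only comparisons are those that sort the edges. Cole's parallel merge sort [8] gives $T_0,W=O(m\log m)$ and $\tau=O(\log^2m)$. With two parameters, Theorem 1 gives time $O(m\log^5m)$. The bound of [17] for the same evaluator is $O(m\log^7m)$.

For the distance between two vertices of a strongly connected graph, use the Bellman–Ford algorithm, computing each minimum by a tournament. Then $T_0,W=O(nm)$ and $\tau=O(n\log^2n)$. With two parameters we get $O(n^3m\log^4n)$ in place of $O(n^4m\log^6n)$. With three we get $O(n^5m\log^8n)$ in place of $O(n^8m\log^{14}n)$.

Finally, let $\mathcal P$ be a compact set defined by polynomially many concave polynomial inequalities of bounded degree, and suppose that the weights form a metric at every point of $\mathcal P$. Christofides' algorithm [6] then gives an evaluator for Theorem 3 with $\alpha=3/2$. For any fixed number of parameters, polynomially many operations suffice to find a point of $\mathcal P$ at which the shortest tour has at least $2/3$ of its largest possible length.

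## 8 Conclusions and Open Problems

Non-linear comparisons make a simulation split into many paths, and each of our algorithms rests on a way of keeping their number bounded. The first uses centerpoints in a quotient space and needs no additional assumption. The second uses linear inequalities in a lifted space and needs concave pieces. Two questions remain open.

- The exponent of Theorem 1 is still exponential in $d$. For fixed $\delta$, is an exponent polynomial in $d$ possible without concave pieces?
- With concave pieces, can the exponent be bounded by a polynomial in $d$ that does not depend on $\delta$?

## References

[1] P.K. Agarwal and J. Matoušek, On range searching with semialgebraic sets, *Discrete Comput. Geom.* **11** (1994), 393–418.

[2] P.K. Agarwal and M. Sharir, Efficient algorithms for geometric optimization, *ACM Comput. Surveys* **30** (1998), 412–458.

[3] R. Agarwala and D. Fernández-Baca, Weighted multidimensional search and its application to convex optimization, *SIAM J. Comput.* **25** (1996), 83–99.

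[4] A. Basu and T. Oertel, Centerpoints: a link between optimization and convex geometry, *SIAM J. Optim.* **27** (2017), 866–889.

[5] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[6] N. Christofides, Worst-case analysis of a new heuristic for the travelling salesman problem, Technical Report, GSIA, Carnegie-Mellon University, 1976.

[7] E. Cohen and N. Megiddo, Maximizing concave functions in fixed dimension, Research Report RJ 7656, IBM Almaden Research Center, 1990.

[8] R. Cole, Parallel merge sort, *SIAM J. Comput.* **17** (1988), 770–785.

[9] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[10] D. Fernández-Baca, On nonlinear parametric search, *Algorithmica* **30** (2001), 1–11.

[11] M. Grötschel, L. Lovász and A. Schrijver, The ellipsoid method and its consequences in combinatorial optimization, *Combinatorica* **1** (1981), 169–197.

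[12] P.C. Hammer, Maximal convex sets, *Duke Math. J.* **22** (1955), 103–106.

[13] N. Megiddo, Applying parallel computation algorithms in the design of serial algorithms, *J. ACM* **30** (1983), 852–865.

[14] N. Megiddo, The weighted Euclidean 1-center problem, *Math. Oper. Res.* **8** (1983), 498–504.

[15] N. Megiddo, Linear programming in linear time when the dimension is fixed, *J. ACM* **31** (1984), 114–127.

[16] C.H. Norton, S.A. Plotkin and É. Tardos, Using separation algorithms in fixed dimension, *J. Algorithms* **13** (1992), 79–98.

[17] S. Toledo, Maximizing non-linear concave functions in fixed dimension, *Proc. 33rd IEEE Symp. on Foundations of Computer Science*, 1992.

[18] L. Valiant, Parallelism in comparison problems, *SIAM J. Comput.* **4** (1975), 348–355.
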